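\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{Assumption}{Assumption}
\newenvironment{proof}{\noindent{\sc Proof.}\quad}{\hspace*{\fill}$\Box$\vspace{2ex}}

\newcommand{\E}{\mathrm E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pkonv}{\stackrel{P}{\longrightarrow}}
\newcommand{\Dkonv}{\stackrel{\mathcal D}{\longrightarrow}}

\begin{document}

\title{Optimal tests of exogeneity in the functional linear regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much endogeneity of a functional regressor can be detected with a functional instrument. We construct a test statistic that selects its own regularization and is asymptotically standard normal under exogeneity. This needs a moment condition of order above four on linear forms, a non-degeneracy condition and logarithmic smoothness of the slope, but no stationarity, identification or homoscedasticity. Under polynomial eigenvalue bounds, a two-sided link condition and a bounded first stage, the test attains the adaptive minimax separation rate against sufficiently smooth alternatives, including its iterated logarithm. The rate has two regimes, and in one of them joint stationarity of regressor and instrument is worth a power of the sample size. For slopes in a known ellipsoid, we also find the separation rate of $\|\E[XU]\|$ when the endogeneity has no smoothness at all. This covers jointly stationary designs and, for sufficiently weak instruments, non-stationary ones. In stationary designs with regressor eigenvalues of order $k^{-2a}$ and coherences of order $k^{-b}$, this rate is $n^{-1/2}$ exactly when $b<a-1/4$.
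\end{abstract}

\noindent Keywords and Phrases: adaptive testing, functional data, Hausman test, many weak instruments, minimax separation rate.

\section{Introduction}

Least squares is inconsistent when a functional regressor $X$ is correlated with the error $U$. An instrument $W$ restores consistency, but at the price of a harder inverse problem, see \cite{FV15,Joh16}. The choice between the two methods calls for a test of exogeneity, which in finite dimensions is provided by \cite{Wu73,Hau78}.

Dorn, Birke and Jentsch \cite{DBJ22} gave a functional version of this test. They assume that $(X,W)$ is jointly stationary, with covariance operators that are diagonal in the Fourier basis, and compare two spectral cut-off estimators in the prediction norm. They establish asymptotic normality, consistency and the validity of a bootstrap. Their simulations show a marked dependence on the regularization parameter and on the instrument, and they leave both choices open. Behind these choices lies a more basic question: how small can the endogeneity be before no test detects it, and which test reaches this limit?

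Exogeneity tests for nonparametric instrumental regression are developed in \cite{BH07,Bre15,SY26}, and adaptive rate-optimal tests of restrictions on the structural function in \cite{BC24}. For functional regressors, \cite{HMV13} gives minimax tests of a zero slope under exogeneity, and \cite{Seo26} gives identification-robust tests of a specified slope. In our problem the slope is an infinite-dimensional nuisance parameter. For Gaussian data, exogeneity implies that the response and $W$ are conditionally independent given $X$. It is shown in \cite{LSP22} that this hypothesis is untestable without restrictions. The test proposed there requires the regression of $W$ on $X$ to be estimated well enough, and its power is measured by an unweighted conditional covariance. We know of no minimax result for exogeneity in the functional linear model.

We prove three results.

First, there is a data-driven statistic whose null distribution is asymptotically standard normal, uniformly over a class defined by moment bounds, non-degeneracy and logarithmic smoothness of the slope (Theorem \ref{th:null}). The error only has to be uncorrelated with $X$ and $W$, and the instrument may be irrelevant.

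Second, this test is adaptively minimax (Theorem \ref{th:smooth}). Let the eigenvalues of $X$ be at most of order $k^{-2a}$, and let the instrument have strength $k^{-b}$ in the sense of a two-sided link condition. Let the slope and the least squares bias have smoothness $s>0$, where $b+s>1/4$. Up to an iterated logarithm, the smallest detectable bias in the prediction norm is $N^{-(a+s)}$ with
\[
N=\min\Big\{n^{1/(2a+2b+2s+1/2)},\ n^{2/(2a+4b+2s+\theta+1/2)}\Big\}.
\]
Here about $k^\theta$ principal components of $W$ suffice to instrument $k$ components of $X$. Joint stationarity gives $\theta=1$, and then the first term is active. It yields the rate known from Gaussian inverse problems \cite{ISS12,LLM12}. The second term is a many weak instruments effect, compare \cite{MS22}. It persists even if the covariance operators of $X$, of $W$ and of the optimal instrument are known and stationary.

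Third, the hypothesis $\E[XU]=0$ can be tested with no smoothness assumption on the alternative if the slope lies in a known ellipsoid (Theorem \ref{th:rough}). We find the separation rate for jointly stationary designs with any $b\ge0$ and for general designs with $b\ge a$. The optimal test detects high-frequency endogeneity without using the instrument.

Several ingredients come from earlier work. Learning a direction on one subsample and testing it on another is the device of \cite{KR24,LKSS24}, and a split first stage goes back to \cite{AK95}. Our recursive residuals are related to the decorrelation method of \cite{DMST18}. The iterated logarithm arises as in \cite{Spo96}. That confounding shifts the least squares slope towards small eigenvalues is the idea behind \cite{JS18}.

Section \ref{se:model} defines the statistic and gives its limit behavior. Sections \ref{se:minimax} and \ref{se:rough} contain the separation rates, and Section \ref{se:conc} lists what remains open. The appendices contain the longer proofs.

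\section{Model and test statistic}\label{se:model}

We observe $n$ independent copies of $(X,W,Y)$, where $X$ and $W$ take values in $H=L_2([0,1])$ and
\begin{equation}\label{eq:model}
Y=\ip{X}{\beta}+U,\qquad \E[WU]=0.
\end{equation}
All variables are centered, which can be arranged by taking differences of disjoint pairs of observations. With $\rho=\E[XU]\in H$, we test
\[
H_0:\ \rho=0\qquad\text{against}\qquad H_1:\ \rho\neq0 .
\]

Let $\Gamma$ and $\Gamma_W$ be the covariance operators of $X$ and $W$. We write $(x_k,e_k)_{k\ge1}$ for the eigenpairs of $\Gamma$ with $x_k>0$ and $(w_k)_{k\ge1}$ for the eigenvalues of $\Gamma_W$, both in decreasing order. The slope is normalized to be orthogonal to the kernel of $\Gamma$. For an operator $A$ we put $A[f]=\ip{f}{Af}$.

Let $\mathcal Tf$ be the projection of $\ip Xf$ in $L_2(P)$ onto the closure of $\{\ip Wg:g\in H\}$. The covariance operator $\Lambda$ of the optimal instrument is defined by $\Lambda[f]=\E(\mathcal Tf)^2$, so that $\Lambda[f]\le\Gamma[f]$. A \emph{linear form} is a variable $\ip Xf+\ip Wg+tU$ with $f,g\in H$ and $t\in\mathbb R$.

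\begin{Assumption}\label{ass:basic}
For constants $\kappa\ge1$ and $q\in(4,8]$:
\begin{enumerate}
\item[(i)] $\E\|X\|^2$, $\E\|W\|^2$ and $\E U^2$ are at most $\kappa$, and $w_1\ge1/\kappa$;
\item[(ii)] $(\E|z|^q)^{1/q}\le\kappa(\E z^2)^{1/2}$ for every linear form $z$;
\item[(iii)] $\E[(\ip Wg-\ip Xf)^2U^2]\ge\Gamma_W[g]/\kappa$ for all $f,g\in H$;
\item[(iv)] $\sum_k\log^2(\mathrm e+1/x_k)\ip{\beta}{e_k}^2\le\kappa$.
\end{enumerate}
\end{Assumption}

We denote this class of laws by $\mathcal M$ and its subclass with $\rho=0$ by $\mathcal M_0$. Condition (ii) concerns all linear forms, whereas \cite{DBJ22} bounds 128 moments of single Fourier coefficients. Condition (iii) holds if $\E[U^2\mid X,W]$ is bounded away from zero and the canonical correlations of $X$ and $W$ are bounded away from one.

Put
\[
L=\lceil3\log_2\log n\rceil,\qquad m=\lfloor n/(5L)\rfloor,\qquad \eta=1/\log n .
\]
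We divide the sample into five parts, each consisting of $L$ blocks of length $m$. On a block $\mathcal B$, indexed by $i=1,\dots,m$, we residualize the scalar instrument $\ip Wg$ by one pass of gradient descent:
\begin{equation}\label{eq:rec}
f_0=0,\qquad r_i(g)=\ip{W_i}{g}-\ip{X_i}{f_{i-1}},\qquad f_i=f_{i-1}+\eta\,r_i(g)X_i .
\end{equation}
Let $\hat\psi_{\mathcal B}(g)=m^{-1}\sum_ir_i(g)Y_i$, which is linear in $g$. The point of this recursion is the identity
\begin{equation}\label{eq:tele}
\sum_{i=1}^mr_i(g)Y_i=\sum_{i=1}^mr_i(g)U_i+\eta^{-1}\ip{f_m}{\beta}.
\end{equation}
Under $H_0$ the first term on the right is a martingale. The second term turns out to be negligible, however irregular the regression of $\ip Wg$ on $X$ may be.

Let $\mathcal A=\{2^{-j}:j\ge0\}\cap[n^{-1}\log n,1]$. The first three of the following steps are carried out for every $(\alpha,\alpha')\in\mathcal A^2$. Step $k$ uses part $k$ of the sample, and $|\cdot|$ is the Euclidean norm.

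\begin{description}
\item[Step 1.)] Compute the empirical second moment operators $\hat\Gamma$ and $\hat\Gamma_W$. Let $g_1,\dots,g_J$ be the orthogonal eigenfunctions of $\hat\Gamma_W$ with eigenvalue at least $\alpha$, scaled to $\hat\Gamma_W[g_j]=1$, and put $\omega=(\ip W{g_j})_{j\le J}$. Let $\hat P$ be the spectral projection of $\hat\Gamma$ for $[\alpha',\infty)$ and $K$ its rank. Discard the pair if $J=0$.
\item[Step 2.)] Let $\hat Sf$ be the sample mean of $\omega\ip Xf$, and let $Q$ be the orthogonal projection of $\mathbb R^J$ onto $\hat S\hat PH$.
\item[Step 3.)] Let $\hat y_j$ be the mean of $\hat\psi_{\mathcal B}(g_j)$ over the blocks. Define the candidate $\hat g_{\alpha,\alpha'}=\sum_j(Q\hat y)_jg_j/|Q\hat y|$, or $g_1$ if $Q\hat y=0$.
\item[Step 4.)] Let $\hat g$ be a candidate that maximizes the median of $\hat\psi_{\mathcal B}(g)$ over the blocks.
\item[Step 5.)] Summing over all blocks, compute
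\begin{equation}\label{eq:Tn}
T_n=\frac{\sum_ir_i(\hat g)Y_i}{\big(\sum_ir_i(\hat g)^2\hat U_i^2\big)^{1/2}},\qquad \hat U_i=Y_i-\ip{X_i}{\hat\beta}.
\end{equation}
Here $\hat\beta$ is the last iterate of \eqref{eq:rec} on the first block of part 1, with $Y_i$ in place of $\ip{W_i}g$.
\end{description}

We read $0/0$ as $0$ and $x/0$ as $\pm\infty$ otherwise, and set $T_n=0$ if there is no candidate. The test rejects if $T_n>\Phi^{-1}(1-\gamma)$, where $\Phi$ is the standard normal distribution function. We write $T_n(\alpha,\alpha')$ for the statistic that skips Step 4 and uses $\hat g_{\alpha,\alpha'}$.

The vector $Q\hat y$ equals $\hat S\hat h$, where $\hat h$ is a two-stage least squares estimate of the difference between the structural and the least squares slope. Thus the Hausman contrast is used to choose one scalar instrument, which is then tested on fresh data.

\begin{theo}\label{th:null}
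\begin{enumerate}
\item[(a)] $\sup_{P\in\mathcal M_0}\sup_{t\in\mathbb R}|P(T_n\le t)-\Phi(t)|\to0$.
\item[(b)] Fix $P\in\mathcal M$, and let $U_X$ be the projection of $U$ onto the closure of $\{\ip Xf:f\in H\}$. If $\E[WU_X]\ne0$, then $T_n\Pkonv\infty$.
\end{enumerate}
\end{theo}

\begin{proof}
By Lemma \ref{le:lower} and $w_1\ge1/\kappa$, the largest eigenvalue of $\hat\Gamma_W$ exceeds a positive constant with probability tending to one. So there is a candidate for every sufficiently small $\alpha$. Each candidate is a non-zero linear combination of observed curves $W_i$, and these are almost surely orthogonal to the kernel of $\Gamma_W$. Hence $\Gamma_W[\hat g]>0$, and Proposition \ref{pr:final}(a) gives (a). The same argument applies to $T_n(\alpha,\alpha')$ if $\alpha\to0$. Part (b) is proved in Appendix \ref{app:upper}.
\end{proof}

If $\Lambda$ is injective and the least squares slope belongs to $H$, as is assumed in \cite{DBJ22}, then the condition in (b) is equivalent to $H_1$.

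\section{Minimax optimality}\label{se:minimax}

Fix $a,c>1/2$, $b\ge0$ and $s,R>0$ with $c\le a+b$, and let $1\le\theta\le(a+b)/c$. Define
\[
\|f\|_u^2=\sum_kx_k^{-u/a}\ip f{e_k}^2 .
\]
Then $\|f\|_0=\|f\|$, $\|f\|^2_{-a}=\Gamma[f]$ and $\|f\|_{-2a}=\|\Gamma f\|$ when $\Gamma$ is injective.

\begin{Assumption}\label{ass:rates}
The operator $\Gamma$ is injective, $\|\beta\|_s\le R$, and for a constant $d\ge1$:
\begin{enumerate}
\item[(i)] $x_k\le dk^{-2a}$ and $w_k\le dk^{-2c}$ for all $k$;
\item[(ii)] $d^{-1}\|f\|_{-(a+b)}^2\le\Lambda[f]\le d\|f\|_{-(a+b)}^2$ for all $f\in H$;
\item[(iii)] for each $f\in H$ there is $\pi_f\in H$ with $\mathcal Tf=\ip W{\pi_f}$ and $\|\pi_f\|^2\le d\|f\|^2_{-(a+b-c\theta)}$.
\end{enumerate}
\end{Assumption}

Let $\mathcal P_\theta$ be the set of laws in $\mathcal M$ that satisfy Assumption \ref{ass:rates}. For the largest value $\theta=(a+b)/c$, condition (iii) only says that the first stage is a bounded operator. This is condition (2.5) of \cite{DBJ22}.

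Let $\phi_1=1$, $\phi_{2l}(t)=\sqrt2\cos(2\pi lt)$ and $\phi_{2l+1}(t)=\sqrt2\sin(2\pi lt)$. We call $(X,W)$ \emph{jointly stationary} if its covariance and cross-covariance functions are $1$-periodic functions of the time lag. Then all three operators are diagonal in the complex Fourier basis, which is the structure used in \cite{DBJ22}. Let $\mathcal S$ be the set of jointly stationary laws in $\mathcal P_1$ for which $k^{2a}\Gamma[\phi_k]$ and $k^{2c}\Gamma_W[\phi_k]$ lie in $[1/d,d]$. For such designs, $\|\cdot\|_u$ is equivalent to the periodic Sobolev norm, and (ii) says that the coherences have order $k^{-b}$. Condition (iii) with $\theta=1$ is then automatic, up to the value of $d$, because $\|\pi_f\|^2=\sum_k\ip f{\phi_k}^2\Lambda[\phi_k]/\Gamma_W[\phi_k]$.

In this section the endogeneity is smooth. We write $\mathcal P_\theta^{\rm sm}$ and $\mathcal S^{\rm sm}$ for the subclasses in which
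\[
\rho=-\Gamma h\qquad\text{with}\qquad\|h\|_s\le2R .
\]
The least squares slope is then $\beta-h$.

Consider a class of laws and a measure $\mathsf d$ of endogeneity. We call $\varepsilon_n$ the \emph{separation rate} if the following two statements hold within the class for every $A_n\to\infty$ and every $\gamma\in(0,1)$.
\begin{enumerate}
\item[(U)] There are tests of size at most $\gamma+o(1)$ whose power tends to one uniformly on $\{\mathsf d\ge A_n\varepsilon_n\}$.
\item[(L)] For all tests, the infimum of the power on $\{\mathsf d\ge\varepsilon_n/A_n\}$ is at most the size plus $o(1)$.
\end{enumerate}
For the lower bounds we assume that $\kappa$ and $d$ exceed a constant that depends only on the other class parameters. Put
\begin{equation}\label{eq:N}
N_n(\ell)=\min\Big\{\big(n/\sqrt\ell\big)^{1/(2a+2b+2s+1/2)},\ \big(n^2/\sqrt\ell\big)^{1/(2a+4b+2s+\theta+1/2)}\Big\}.
\end{equation}
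For $\ell\in\{1,\log\log n\}$ and large $n$, the first term attains the minimum if and only if $\theta\le2a+2s+1/2$.

\begin{theo}\label{th:smooth}
Let $0\le p\le a+b$ and $\mathsf d=\|h\|_{-p}$.
\begin{enumerate}
\item[(a)] If $b+s>1/4$, the separation rate in $\mathcal P_\theta^{\rm sm}$ is $N_n(1)^{-(s+p)}$.
\item[(b)] Let $\max\{0,1/4-b\}<s_0<s_1$, $A_n\to\infty$ and $\tilde\varepsilon_n(s)=N_n(\log\log n)^{-(s+p)}$. The power of the test based on $T_n$ tends to one, uniformly over $s\in[s_0,s_1]$ and over the laws in the corresponding class $\mathcal P_\theta^{\rm sm}$ with $\mathsf d\ge A_n\tilde\varepsilon_n(s)$.
\item[(c)] In the setting of (b), for any tests, the infimum of the power over $s\in[s_0,s_1]$ and $\mathsf d\ge\tilde\varepsilon_n(s)/A_n$ is at most the size plus $o(1)$.
\end{enumerate}
The lower bounds hold within Gaussian laws for which $\Gamma$, $\Gamma_W$ and $\Lambda$ are known and diagonal in the Fourier basis. If $\theta\le2a+2s+1/2$ for all values of $s$ under consideration, they hold within $\mathcal S^{\rm sm}$.
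\end{theo}

The statistic $T_n$ involves none of $a,b,c,s,\theta,p,R,d,\kappa$. So one test is adaptively optimal both for the $L_2$-distance between the two slopes ($p=0$) and for the prediction distance used in \cite{DBJ22} ($p=a$). Comparing $\theta=1$ with $\theta=(a+b)/c$ shows what stationarity contributes.

\begin{cor}
Under the conditions of Theorem \ref{th:smooth}(a), the separation rate in $\mathcal S^{\rm sm}$ is $n^{-(s+p)/(2a+2b+2s+1/2)}$. If joint stationarity is dropped and only a bounded first stage is kept, the rate is unchanged when $(a+b)/c\le2a+2s+1/2$. Otherwise it is slower by a power of $n$.
\end{cor}

This bears on the choice of the instrument. Under joint stationarity only its strength $b$ enters the rate. Without stationarity, a weak instrument is less useful when its own eigenvalues decay slowly, because its relevant directions can hide among many others.

\section{Generalization to endogeneity of arbitrary shape}\label{se:rough}

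The alternative $H_1$ does not imply that the least squares slope is smooth, or even that it belongs to $H$. We now impose no condition on $\rho$ and take $\mathsf d=\|\rho\|=\|\E[XU]\|$.

\begin{theo}\label{th:rough}
\begin{enumerate}
\item[(a)] The separation rate of $\|\rho\|$ in $\mathcal S$ is
\[
\varepsilon_n=\begin{cases}
n^{-1/2}, & b<a-1/4,\\
n^{-1/2}(\log n)^{1/4}, & b=a-1/4,\\
n^{-(2a+s)/(2a+2b+2s+1/2)}, & b>a-1/4.
\end{cases}
\]
\item[(b)] If $b\ge a$, the separation rate of $\|\rho\|$ in $\mathcal P_\theta$ is $N_n(1)^{-(2a+s)}$.
\end{enumerate}
\end{theo}

The tests in this theorem use the class parameters. They combine a statistic of the form \eqref{eq:Tn} with
\begin{equation}\label{eq:Dn}
D_n=\inf_{\|f\|\le R}\Big\|\frac1n\sum_{i=1}^nX_iY_i-\hat\Gamma^{1+s/(2a)}f\Big\| ,
\end{equation}
which does not involve $W$. It measures how far $\E[XY]$ is from anything that an admissible slope can produce.

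In the present scale, the last summability condition in Theorem 2.1 of \cite{DBJ22} reads $b<a-1/2$. The designs in $\mathcal S$ that satisfy it thus allow detection at rate $n^{-1/2}$, uniformly over all shapes of $\rho$.

For weak instruments, the bound on the slope under $H_0$ is essential.

\begin{prop}\label{pr:allslopes}
Let $b>0$. Define the size of a test as the supremum over all exogenous, jointly stationary Gaussian laws with $\beta\in H$ and $\E Y^2\le2$. Then (L) holds for alternatives in $\mathcal S$ with $\mathsf d=\|\rho\|$ and $\varepsilon_n=n^{-a/(2b)}$. This is polynomially slower than the rate in Theorem \ref{th:rough}(a) if $b>a+a/(4a+4s)$.
\end{prop}

\section{Concluding remarks}\label{se:conc}

One learned scalar instrument and a robust $t$-statistic suffice for an exogeneity test that is asymptotically pivotal on $\mathcal M_0$ and adaptively rate-optimal on the classes of Section \ref{se:minimax}. The results concern rates. Sample splitting loses constant factors, the step size $\eta$ was chosen for the proofs, and we have not studied finite sample behavior. Two cases remain open: smooth alternatives with $b+s\le1/4$, and alternatives of arbitrary shape in non-stationary designs with $b<a$.

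\appendix

\section{Auxiliary results}\label{app:aux}

We prove uniform statements along an arbitrary sequence of laws in the class concerned. Throughout, $n$ is large and $C$ denotes constants that depend only on the class. Each part of the sample has $n'=Lm\sim n/5$ observations. By Assumption \ref{ass:basic}(ii), any two linear forms satisfy
\begin{equation}\label{eq:four}
\E[z^2z'^2]\le\kappa^4\,\E z^2\,\E z'^2 .
\end{equation}
Define
\[
F(x)=\frac\eta m\sum_{i=0}^{m-1}\sum_{j=0}^{i-1}(1-\eta x)^j,\qquad h_n=-F(\Gamma)\rho,\qquad \psi(g)=\E[\ip Wg\ip X{h_n}].
\]
Since $xF(x)=1-m^{-1}\sum_{i<m}(1-\eta x)^i$, we have for $0<x\le1/\eta$
\begin{equation}\label{eq:F}
\max\{0,1-(\eta mx)^{-1}\}\le xF(x)\le1 .
\end{equation}

\begin{lemma}\label{le:online}
Let $z$ be a linear form with $\E z^2\le1$, and run \eqref{eq:rec} with $z_i$ in place of $\ip{W_i}g$. Put $\bar f_i=\E f_i$ and $\tilde f_i=f_i-\bar f_i$.
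\begin{enumerate}
\item[(i)] $\bar f_i=\eta\sum_{j<i}(I-\eta\Gamma)^j\E[zX]$. Both $\Gamma[\bar f_i]$ and $\E(z-\ip X{\bar f_i})^2$ are at most one. Moreover, $\E r_i^2\le2$ and $\E\Gamma[\tilde f_i]\le C\eta$.
\item[(ii)] $\E\big(m^{-1}\sum_ir_i\ip{X_i}\beta\big)^2\le C/(m\log n)$.
\item[(iii)] If $z=\ip Wg$, then $m^{-1}\sum_ir_iU_i$ has mean $\psi(g)$ and variance at most $C/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taking expectations in \eqref{eq:rec} gives the formula for $\bar f_i$. Put $\tau_k=x_k^{-1/2}\E[z\ip X{e_k}]$, so that $\sum_k\tau_k^2\le1$ by Bessel's inequality. Then
\[
x_k^{1/2}\ip{\bar f_i}{e_k}=\big(1-(1-\eta x_k)^i\big)\tau_k ,
\]
which gives the two bounds for $\bar f_i$.

Let $\mathcal F_i$ be generated by the first $i$ observations and $\xi_i=r_iX_i-\E[r_iX_i\mid\mathcal F_{i-1}]$. Then $\tilde f_i=\eta\sum_{j\le i}(I-\eta\Gamma)^{i-j}\xi_j$. Suppose that $\E r_j^2\le2$ for $j\le i$, as is the case for $i=1$. Applying \eqref{eq:four} conditionally gives $\E\ip{\xi_j}f^2\le2\kappa^4\Gamma[f]$. The $\xi_j$ are martingale differences and $\sum_{j\ge0}\eta x(1-\eta x)^{2j}\le1$, so
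\begin{equation}\label{eq:dev}
\E\ip{\tilde f_i}f^2\le2\kappa^4\eta\|f\|^2,\qquad \E\Gamma[\tilde f_i]\le2\kappa^5\eta\le1 .
\end{equation}
Hence $\E r_{i+1}^2=\E(z-\ip X{\bar f_i})^2+\E\Gamma[\tilde f_i]\le2$, which closes the induction.

(ii) The variable equals $\ip{f_m}\beta/(\eta m)$. Apply the Cauchy--Schwarz inequality, split the sum at $x_k=n^{-1/2}$ and use Assumption \ref{ass:basic}(iv):
\[
\ip{\bar f_m}\beta^2\le\sum_k\ip\beta{e_k}^2\frac{\min\{1,\eta mx_k\}^2}{x_k}\le\kappa\sqrt n+\frac{4\kappa\eta m}{\log^2n}.
\]
By \eqref{eq:dev}, $\E\ip{\tilde f_m}\beta^2\le C\eta$. Dividing by $(\eta m)^2$ gives the claim.

(iii) We have $\E[r_iU_i\mid\mathcal F_{i-1}]=-\ip{f_{i-1}}\rho$, which gives the mean. The martingale part of $\sum_ir_iU_i$ has variance at most $Cm$ by \eqref{eq:four}. The remaining random part is, up to sign,
\[
\sum_{i=1}^m\ip{\tilde f_{i-1}}\rho=\sum_{j=1}^{m-1}\Big\langle\xi_j,\ \eta\sum_{l=0}^{m-1-j}(I-\eta\Gamma)^l\rho\Big\rangle .
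\]
Each of these orthogonal terms has second moment at most $2\kappa^4\sum_k\ip\rho{e_k}^2/x_k\le2\kappa^4\E U^2$.
\end{proof}

The blocks are independent and $1/(m\log n)=o(1/n)$. So for every fixed $g$, a single block and the mean over the blocks of one part satisfy
\begin{equation}\label{eq:mse}
\E\big(\hat\psi_{\mathcal B}(g)-\psi(g)\big)^2\le\frac{C\Gamma_W[g]}m,\qquad
\E\Big(\frac1L\sum_{\mathcal B}\hat\psi_{\mathcal B}(g)-\psi(g)\Big)^2\le\frac{C\Gamma_W[g]}n .
\end{equation}

\begin{prop}\label{pr:final}
Let $\hat g$ be any function of parts 1--4 with $P(\Gamma_W[\hat g]>0)\to1$, and define $T_n$ by \eqref{eq:Tn}.
\begin{enumerate}
\item[(a)] Along any sequence in $\mathcal M_0$, $T_n\Dkonv\mathcal N(0,1)$.
\item[(b)] Along any sequence in $\mathcal M$ with $\sqrt n\,\psi(\hat g)/\Gamma_W[\hat g]^{1/2}\Pkonv\infty$, we have $T_n\Pkonv\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
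Lemma \ref{le:online}(i), applied to a multiple of $Y$, gives $\E\Gamma[\hat\beta]\le C$. Under $H_0$ we have $\E\hat\beta-\beta=-(I-\eta\Gamma)^m\beta$, so
\[
\E\Gamma[\hat\beta-\beta]\le\|\beta\|^2/(\eta m)+C\eta\to0 .
\]
Now condition on parts 1--4. As $T_n$ is invariant under positive scaling of $\hat g$, we may assume $\Gamma_W[\hat g]=1$.

(a) In each block put $\bar r_i=\ip{W_i}{\hat g}-\ip{X_i}{\bar f_{i-1}}$, so that $r_i=\bar r_i-\ip{X_i}{\tilde f_{i-1}}$. The sum of $\ip{X_i}{\tilde f_{i-1}}U_i$ over part 5 is a martingale with variance at most $Cn\eta$. Together with Lemma \ref{le:online}(ii), this yields
\[
\sum_ir_iY_i=\sum_i\bar r_iU_i+o_P(\sqrt n).
\]
The $\bar r_iU_i$ are independent and centered. Their moments of order $q/2>2$ are bounded, and $s_n^2=\sum_i\E[\bar r_i^2U_i^2]\ge n'/\kappa$ by Assumption \ref{ass:basic}(iii). Lyapunov's theorem gives $s_n^{-1}\sum_i\bar r_iU_i\Dkonv\mathcal N(0,1)$. The von Bahr--Esseen inequality with exponent $q/4$ gives $s_n^{-2}\sum_i\bar r_i^2U_i^2\Pkonv1$. Finally,
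\[
r_i\hat U_i-\bar r_iU_i=r_i\ip{X_i}{\beta-\hat\beta}-\ip{X_i}{\tilde f_{i-1}}U_i .
\]
By \eqref{eq:four}, the sum of the squares of these differences has conditional mean at most $Cn(\Gamma[\hat\beta-\beta]+\eta)=o_P(n)$. All bounds are uniform in $\hat g$, so (a) follows.

(b) By \eqref{eq:mse}, the numerator is $n'\psi(\hat g)+O_P(\sqrt n)$. The squared denominator has conditional mean at most $Cn(1+\Gamma[\hat\beta])=O_P(n)$.
\end{proof}

The next lemma is a version of the small-ball argument of \cite{KM15}.

\begin{lemma}\label{le:lower}
With probability tending to one,
\begin{equation}\label{eq:lower}
\Gamma_W[g]\le4\kappa^4\hat\Gamma_W[g]+n^{-1}\log n\,\|g\|^2\qquad\text{for all }g\in H .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to consider $g$ with $\Gamma_W[g]=1$ and $\|g\|^2\le n/\log n$. H\"older's inequality and Assumption \ref{ass:basic}(ii) give $\E|\ip Wg|\ge\kappa^{-2}$. By symmetrization and the contraction principle,
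\[
\E\sup_g\Big|\frac1{n'}\sum_i|\ip{W_i}g|-\E|\ip Wg|\Big|\le4\Big(\frac n{\log n}\cdot\frac{\E\|W\|^2}{n'}\Big)^{1/2}\to0 .
\]
So with probability tending to one, $\hat\Gamma_W[g]^{1/2}\ge1/(2\kappa^2)$ for all these $g$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

Put $C_0=4\kappa^4+1$ and $\Delta^2=\Lambda[h_n]$. The following result needs no condition beyond Assumption \ref{ass:basic}.

\begin{prop}\label{pr:learn}
Let $(\alpha,\alpha')\in\mathcal A^2$, $\pi\in H$, $\bar J,\bar K,\ell\ge1$ and $\nu\to0$ be deterministic sequences, and let $v\in\hat PH$ be a function of part 1. Suppose that
\begin{enumerate}
\item[(a)] $\E(\mathcal Th_n-\ip W\pi)^2\le\Delta^2/16$ and $C_0\alpha\|\pi\|^2\le\Delta^2/16$;
\item[(b)] $P(C_0\Lambda[h_n-v]\le\Delta^2/144)\to1$ and $\Gamma[v]=O_P(n\nu\Delta^2)$;
\item[(c)] $J=O_P(\bar J)$ and $K=O_P(\bar K)$;
\item[(d)] $n\Delta^2\big/\big((1+\nu\bar J)(\ell+\sqrt{\bar K\ell})\big)\to\infty$.
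\end{enumerate}
Then $T_n(\alpha,\alpha')\Pkonv\infty$. If $\ell=\log\log n$, then also $T_n\Pkonv\infty$.
\end{prop}

\begin{proof}
We work on the event \eqref{eq:lower} and discard further events of vanishing probability as they arise. Since $\alpha\ge n^{-1}\log n$, we have $\Gamma_W[g]\le C_0\hat\Gamma_W[g]$ on the span of the $g_j$, and $\Gamma_W[g]\le C_0\alpha\|g\|^2$ on its orthogonal complement. In particular, given part 1, $\E(t^\top\omega)^2\le C_0|t|^2$. Also, every candidate, for every pair of thresholds, satisfies $\Gamma_W[g]\le C_0$.

Put $Sf=\E[\omega\ip Xf]$, with part 1 held fixed. Then $|Sf|^2\le C_0\Lambda[f]$, and $y=Sh_n$ has coordinates $\psi(g_j)$.

\emph{The retained instruments carry the signal.} Let $\pi'=\sum_jt_jg_j$ be the orthogonal projection of $\pi$ onto the span of the $g_j$. By (a), $\ip W{\pi'}$ is within $\Delta/2$ of $\mathcal Th_n$ in $L_2(P)$. Hence $t^\top y=\psi(\pi')\ge\Delta^2/2$. Since $\Gamma_W[\pi]\le25\Delta^2/16$, Chebyshev's inequality gives $|t|^2=\hat\Gamma_W[\pi']\le\hat\Gamma_W[\pi]\le2\Delta^2$. Therefore, using (b),
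\[
\Delta/3\le|y|\le\sqrt{C_0}\,\Delta,\qquad |Sv-y|\le\Delta/12\le|y|/4 .
\]

\emph{The estimated first stage.} Let $\xi=\hat Sv-Sv$. Given part 1, \eqref{eq:four} yields $\E(t^\top\xi)^2\le C|t|^2\Gamma[v]/n$ for all $t$. So $|\xi|^2=O_P(\nu\bar J\Delta^2)$, while $y^\top\xi=O_P(\sqrt\nu\Delta^2)=o_P(\Delta^2)$. It follows that
\[
y^\top\hat Sv\ge\Delta^2/18,\qquad|\hat Sv|^2=O_P\big((1+\nu\bar J)\Delta^2\big).
\]
As $\hat Sv$ lies in the range of $Q$, we have $|Qy|\ge y^\top\hat Sv/|\hat Sv|$. By (d), $\Theta=n|Qy|^2$ satisfies $\Theta/(\ell+\sqrt{\bar K\ell})\Pkonv\infty$.

\emph{The estimated contrast.} By linearity and \eqref{eq:mse}, $\xi'=\hat y-y$ satisfies $\E(t^\top\xi')^2\le C|t|^2/n$ given parts 1 and 2. The rank of $Q$ is at most $K$. Thus $n(Qy)^\top\xi'=O_P(\sqrt\Theta)$ and $n|Q\xi'|^2=O_P(\bar K)$, and
\[
\sqrt{\frac n\ell}\,\psi(\hat g_{\alpha,\alpha'})=\sqrt{\frac n\ell}\,\frac{y^\top Q\hat y}{|Q\hat y|}\ge\frac{\Theta(1-o_P(1))}{\sqrt{\ell\Theta}+O_P(\sqrt{\bar K\ell})}\Pkonv\infty .
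\]
Proposition \ref{pr:final}(b) gives the first claim.

\emph{Selection.} Condition on parts 1--3. By \eqref{eq:mse} there is $C_1$ such that $|\hat\psi_{\mathcal B}(g)-\psi(g)|>C_1/\sqrt m$ has probability at most $1/16$, for each candidate and each block of part 4. The median deviates by more than $C_1/\sqrt m$ with probability at most $2^L16^{-L/2}\le(\log n)^{-3}$. There are $O(\log^2n)$ candidates. So with probability tending to one,
\[
\psi(\hat g)\ge\psi(\hat g_{\alpha,\alpha'})-2C_1/\sqrt m .
\]
Since $m\asymp n/\log\log n$, Proposition \ref{pr:final}(b) gives the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:null}(b)}

By \eqref{eq:F} and dominated convergence, $\ip X{h_n}\to-U_X$ in $L_2(P)$. So $\mathcal Th_n$ converges in $L_2(P)$, and its limit is non-zero by assumption. Hence (a) of Proposition \ref{pr:learn} holds for large $n$ with a fixed $\pi$ and a fixed small $\alpha$.

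Choose a fixed $f$ with $\E(\ip Xf+U_X)^2$ small, and let $v=\hat Pf$. We have $\Lambda[\cdot]\le\Gamma[\cdot]$ and $\Gamma[f-v]\le(\alpha'+\|\hat\Gamma-\Gamma\|)\|f\|^2$. So (b) holds with a fixed small $\alpha'$ and $\nu=1/n$. Since $J\le\tr\hat\Gamma_W/\alpha$ and $K\le\tr\hat\Gamma/\alpha'$, conditions (c) and (d) hold with $\bar J=\bar K=1$ and $\ell=\log\log n$. \hfill$\Box$

\subsection{Upper bounds in Theorem \ref{th:smooth}}\label{app:smooth}

We prove slightly more, for use in Theorem \ref{th:rough}. Let $\ell\in\{1,\log\log n\}$ and $N=N_n(\ell)$. The smoothness $s$ may vary with $n$ in $[s_0,s_1]$. Suppose that
\begin{equation}\label{eq:dec}
\rho=-\Gamma h+\rho',\qquad\|h\|_s\le2R,\qquad N^{s+p}\|h\|_{-p}\to\infty,
\end{equation}
where either $\rho'=0$, or $b\ge a$ and $\|\rho'\|\le3n^{-1/2}\log n$. We verify the conditions of Proposition \ref{pr:learn}. Note that $N$ grows at least like a power of $n$ and that
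\begin{equation}\label{eq:Nn}
N^{2(a+b+s)}\sqrt{N\ell}\le n,\qquad N^{2a+4b+2s+\theta}\sqrt{N\ell}\le n^2 .
\end{equation}

Put $h^*=\Gamma F(\Gamma)h$ and $B_n=N^{a+b+s}\|h^*\|_{-(a+b)}$. Splitting the spectrum at $N^{-2a}$ shows that, for $0\le u\le a+b$ and any $f$,
\begin{equation}\label{eq:split}
\|f\|_{-u}^2\le N^{2(a+b-u)}\sum_{x_k\ge N^{-2a}}x_k^{1+b/a}\ip f{e_k}^2+N^{-2(s+u)}\|f\|_s^2 .
\end{equation}
By \eqref{eq:F} and \eqref{eq:Nn}, $x_kF(x_k)\ge1/2$ whenever $x_k\ge N^{-2a}$. So \eqref{eq:split} gives $N^{2(s+p)}\|h\|_{-p}^2\le4B_n^2+4R^2$, and $B_n\to\infty$.

Next, $h_n-h^*=-F(\Gamma)\rho'$. In both cases of \eqref{eq:dec}, Assumption \ref{ass:rates}(ii) and \eqref{eq:F} give
\[
\Lambda[h_n-h^*]\le C\|\rho'\|^2=o(N^{-2(a+b+s)}).
\]
Hence $\Delta\asymp B_nN^{-(a+b+s)}$ and $\Lambda[h_n-h^*]=o(\Delta^2)$. Since $\|h^*\|_s\le2R$, \eqref{eq:split} now yields
\begin{equation}\label{eq:cone}
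\|h^*\|_{-u}\le CN^{a+b-u}\Delta,\qquad0\le u\le a+b .
\end{equation}

For a small constant $c_0$, let $\alpha$ and $\alpha'$ be the largest powers of two not exceeding $c_0N^{-2c\theta}$ and $c_0N^{-2a}$. They belong to $\mathcal A$ by \eqref{eq:Nn} and $c\theta\le a+b$.

\emph{Condition (a).} Take $\pi=\pi_{h^*}$. By Assumption \ref{ass:rates}(iii) and \eqref{eq:cone}, $\|\pi\|\le CN^{c\theta}\Delta$. So (a) holds if $c_0$ is small.

\emph{Condition (b).} Take $v=\hat Ph^*$. If $x_k\ge2\alpha'$, the identity
\[
(I-\hat P)(\hat\Gamma-\Gamma)e_k=(\hat\Gamma-x_k)(I-\hat P)e_k
\]
gives $\|(I-\hat P)e_k\|\le2\|(\hat\Gamma-\Gamma)e_k\|/x_k$. By \eqref{eq:four}, $\E\|(I-\hat P)e_k\|^2\le C/(nx_k)$. For $u\in\{a,a+b\}$,
\[
\|h^*-v\|_{-u}^2\le\|h^*\|^2\Big((2\alpha')^{u/a}+\sum_{x_k\ge2\alpha'}x_k^{u/a}\|(I-\hat P)e_k\|^2\Big).
\]
The sum has $O(N)$ terms, so its mean is $O(n^{-1}N^{\max\{0,1-2(u-a)\}}\log N)$. This is $o(N^{-2u})$ by \eqref{eq:Nn} and $b+s>1/4$. With \eqref{eq:cone} we obtain
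\[
\Lambda[h^*-v]\le(Cc_0+o_P(1))\Delta^2,\qquad\Gamma[v]=O_P(N^{2b}\Delta^2),
\]
where $C$ does not depend on $c_0$. So (b) holds with $\nu=N^{2b}/n$ if $c_0$ is small.

\emph{Condition (c).} The sum of all but the $M$ largest eigenvalues of $\hat\Gamma_W$ is at most the trace of its compression to any subspace of codimension $M$. Therefore $\E J\le M+\alpha^{-1}\sum_{k>M}w_k$. The choice $M=\lceil N^\theta\rceil$ gives $\E J\le CN^\theta$. In the same way, $\E K\le CN$. Take $\bar J=N^\theta$ and $\bar K=N$.

\emph{Condition (d).} We have $\ell\le N$ and, by \eqref{eq:Nn},
\[
\frac{n\Delta^2}{1+\nu\bar J}\asymp\frac{B_n^2}{N^{2(a+b+s)}/n+N^{2a+4b+2s+\theta}/n^2}\ge\frac{B_n^2}2\sqrt{N\ell}.
\]

The thresholds depend only on $n$ and the class. For $\ell=1$, the test based on $T_n(\alpha,\alpha')$ thus proves (U) in part (a). The choice $\ell=\log\log n$ proves part (b). \hfill$\Box$

\subsection{Upper bounds in Theorem \ref{th:rough}}\label{app:rough}

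Let $D$ be the population version of \eqref{eq:Dn}. For a Lipschitz function $\varphi$ and self-adjoint operators, $\|\varphi(A)-\varphi(B)\|_{HS}\le\operatorname{Lip}(\varphi)\|A-B\|_{HS}$. Apply this to $\varphi(x)=x^{1+s/(2a)}$ on an interval containing both spectra. With \eqref{eq:four} we get $D_n-D=O_P(n^{-1/2})$.

Put $t_n=\min\{\log n,\sqrt{A_n}\}$. Our tests reject if $D_n>t_n/\sqrt n$, or if a statistic of the form \eqref{eq:Tn} exceeds $\Phi^{-1}(1-\gamma)$. Under $H_0$ we have $D=0$, so the size tends to $\gamma$. Along subsequences with $D>2t_n/\sqrt n$ the power tends to one. Otherwise, since $\rho=\E[XY]-\Gamma\beta$, we can write
\begin{equation}\label{eq:dec2}
\rho=-\Gamma h+\rho',\qquad\|h\|_s\le2R,\qquad\|\rho'\|\le3t_n/\sqrt n .
\end{equation}

\emph{Part (b).} Let $N=N_n(1)$. As $b\ge a$, \eqref{eq:Nn} gives $\|\rho'\|=o(N^{-(2a+s)})$. So \eqref{eq:dec} holds with $p=2a\le a+b$, and $T_n(\alpha,\alpha')\Pkonv\infty$ by Appendix \ref{app:smooth}.

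\emph{Part (a).} Let $N$ be the largest odd integer not exceeding $n^{1/(2a+2b+2s+1/2)}$, and let $\sigma=(k^{2(b-a)})_{k\le N}$. In all three cases,
\begin{equation}\label{eq:sigma}
\varepsilon_n^2\asymp|\sigma|/n\ge C^{-1}\max\{n^{-1},N^{-2(2a+s)}\}.
\end{equation}
Put $g_k=k^c\phi_k$ and $y_k=\psi(g_k)$, and estimate $y_k$ by $\hat y_k$ as in Step 3. We use \eqref{eq:Tn} with $\hat g=\sum_{k\le N}\sigma_k\hat y_kg_k$, replaced by $\phi_1$ if it vanishes.

On the span of $\phi_{2l}$ and $\phi_{2l+1}$, the cross-covariance operator is a rotation times a factor of order $l^{-(a+b+c)}$. On $\phi_1$ it is multiplication by a factor whose modulus is of order one. By \eqref{eq:F}, $|\ip{h_n}{\phi_k}|\asymp k^{2a}|\ip\rho{\phi_k}|$ for $k\le N$. Therefore
\[
G^2:=\sum_{k\le N}\sigma_ky_k^2\asymp\sum_{k\le N}\ip\rho{\phi_k}^2 .
\]
By \eqref{eq:dec2} and \eqref{eq:sigma}, the component of $\rho$ with $k>N$ has norm at most $C\sqrt{A_n}\,\varepsilon_n$. Thus $\|\rho\|\ge A_n\varepsilon_n$ implies $nG^2/|\sigma|\to\infty$. From \eqref{eq:mse} and $\max_k\sigma_k\le|\sigma|$ we obtain
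\[
\psi(\hat g)=G^2+O_P\big(G\sqrt{|\sigma|/n}\big),\qquad
\Gamma_W[\hat g]\le C\sum_k\sigma_k^2\hat y_k^2=O_P\big(|\sigma|G^2+|\sigma|^2/n\big).
\]
Hence $\sqrt n\,\psi(\hat g)/\Gamma_W[\hat g]^{1/2}\Pkonv\infty$, and Proposition \ref{pr:final}(b) applies. \hfill$\Box$

\section{Proofs of the lower bounds}

\subsection{A Gaussian family}

The notation of this appendix is local. Let $\vartheta\in\{1,\theta\}$, $j(l)=\lfloor\vartheta l\rfloor$, $l(k)=\lfloor\log_2k\rfloor$ and $r_l=2^{-bl-1}$. For a sequence $(t_k)_{k\ge1}$ write $t^{(l)}=(t_k)_{2^l\le k<2^{l+1}}$. Let $O_l$ be a $2^{j(l)}\times2^l$ matrix with orthonormal columns, and let $\omega_k$, $v_k$ and $\zeta$ be independent standard normal variables. For a finitely supported sequence $\delta$, define
\begin{gather*}
\xi^{(l)}=r_lO_l^\top\omega^{(j(l))}+(1-r_l^2)^{1/2}v^{(l)},\qquad
Y=\sum_lr_l\,\delta^{(l)\top}O_l^\top\omega^{(j(l))}+\zeta,\\
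X=\sum_k2^{-al(k)}\xi_k\phi_k,\qquad W=\sum_k2^{-cl(k)}\omega_k\phi_k .
\end{gather*}
Since $j$ is injective, the $\xi_k$ are independent and standard normal. Model \eqref{eq:model} holds with $U=\zeta-\sum_l(1-r_l^2)^{1/2}\delta^{(l)\top}v^{(l)}$ and $\rho=-\Gamma h$, where
\begin{equation}\label{eq:par}
\ip\beta{\phi_k}=2^{al(k)}\delta_k,\qquad\ip h{\phi_k}=(1-r_{l(k)}^2)\ip\beta{\phi_k}.
\end{equation}

The operators $\Gamma$, $\Gamma_W$ and $\Lambda=\Gamma^{1+b/a}/4$ are diagonal in the Fourier basis and do not depend on $\vartheta$, $(O_l)$ or $\delta$. Assumption \ref{ass:rates}(iii) holds because $j(l)\le\theta l$. Assumption \ref{ass:basic}(iii) holds because $r_l\le1/2$, $\E U^2\ge1$ and $\E[z^2U^2]\ge\E z^2\,\E U^2$ for centered jointly Gaussian variables. So for large $\kappa$ and $d$, the law lies in $\mathcal P_\theta^{\rm sm}$ whenever $\|\beta\|_s\le R$. We call the choice $\vartheta=1$, $O_l=I$ the \emph{stationary design}. In that case the law also lies in $\mathcal S^{\rm sm}$.

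We compare the null $\delta=0$ with a random $\delta$ that is independent of $(O_l)$, using the same prior for $(O_l)$ in both cases. The design $\mathbb D=(X_i,W_i)_{i\le n}$ then has the same law under both mixtures. Given $\mathbb D$, the response vector is $\mathcal N(0,I_n)$ under the null, and is shifted by an independent random vector $\mathbf u$ under the alternative.

Say that a law on $\mathbb R^n$ has \emph{proxy} $\Sigma\succeq0$ if its moment generating function is at most $\exp(t^\top\Sigma t/2)$.

\begin{lemma}\label{le:mix}
Suppose that on a set of designs of probability tending to one, the conditional law of $\mathbf u$ is the average of $M$ laws with proxies $\Sigma_1,\dots,\Sigma_M$ of operator norm at most $1/2$. Suppose also that $M^{-2}\sum_{i,j}\exp(\tr\Sigma_i\Sigma_j)\to1$ uniformly on this set. Then the total variation distance between the two mixtures tends to zero. In particular, the average power of any test is at most its size plus $o(1)$.
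\end{lemma}

\begin{proof}
The second moment of the conditional likelihood ratio is $\E\exp(\mathbf u^\top\mathbf u')$, where $\mathbf u'$ is a conditionally independent copy of $\mathbf u$. For two components with proxies $\Sigma,\Sigma'$ and an independent $Z\sim\mathcal N(0,I_n)$,
\[
\E\,\mathrm e^{\mathbf u^\top\mathbf u'}\le\E\,\mathrm e^{\mathbf u^\top\Sigma'\mathbf u/2}=\E\,\mathrm e^{\mathbf u^\top\Sigma'^{1/2}Z}\le\det\big(I-\Sigma'^{1/2}\Sigma\Sigma'^{1/2}\big)^{-1/2}\le\mathrm e^{\tr\Sigma\Sigma'}.
\]
So the conditional $\chi^2$-divergence tends to zero uniformly on the given set.
\end{proof}

The next lemma limits what the design reveals about the orientation of a weak first stage. It uses two known facts, see \cite{BE85} and \cite[Section 4.4 and Appendix F]{AGZ10}. In the Hilbert--Schmidt metric, $SO(J)$ has Ricci curvature $(J-2)/4$. If $\operatorname{Ric}-\operatorname{Hess}V\ge k>0$ on a compact connected manifold, then under the density proportional to $\mathrm e^V$ every Lipschitz function $\varphi$ satisfies $\E\exp(\varphi-\E\varphi)\le\exp(\operatorname{Lip}(\varphi)^2/(2k))$.

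\begin{lemma}\label{le:haar}
Let $J\ge8$. Let $O$ consist of the first $K$ columns of a random element of $SO(J)$ whose density with respect to Haar measure is proportional to $\mathrm e^V$, where
\[
V=\tr(G_1^\top O)-\tfrac12\tr(O^\top G_2O)
\]
and $G_2$ is symmetric. Suppose that $\tau=\|G_1\|+2\|G_2\|\le J/16$. Then $\bar O=\E O$ satisfies $\|\bar O\|\le2\tau/(J-1)$, and for all vectors $t$ and $\delta$,
\[
\E\exp\big(t^\top(O-\bar O)\delta\big)\le\exp\big(4|t|^2|\delta|^2/J\big).
\]
\end{lemma}

\begin{proof}
Along a unit speed geodesic, $O$ moves as $\mathrm e^{xZ}O$, with $Z$ skew-symmetric and $\|Z\|_{HS}=1$. The second derivative of $V$ at $x=0$ is
\[
\tr(G_1^\top Z^2O)-\tr(O^\top Z^\top G_2ZO)-\tr(O^\top G_2Z^2O),
\]
whose modulus is at most $\tau$. So the curvature condition holds with $k=J/8$. The function $t^\top O\delta$ has Lipschitz constant at most $|t||\delta|$, which proves the second claim.

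Put $G=G_1-G_2O$. Invariance of Haar measure gives $Z\bar O+\E[\tr(G^\top ZO)\,O]=0$ for every skew-symmetric $Z$. Multiply by $Z$ from the left and sum over $Z=E_{ij}-E_{ji}$, $i<j$, where the $E_{ij}$ are the matrix units. Since $\sum Z^2=-(J-1)I$ and $\sum\tr(G^\top ZO)Z=GO^\top-OG^\top$, we get
\[
(J-1)\bar O=\E[(GO^\top-OG^\top)O].
\]
The first claim follows from $\|G\|\le\tau$.
\end{proof}

\subsection{Lower bounds in Theorem \ref{th:smooth}}

For (a), let $\ell=1$ and fix $s$. For (c), let $\ell=\log\log n$ and let $s$ range over a non-degenerate closed subinterval of $[s_0,s_1]$ on which one of the following cases holds throughout:
\[
\text{I:}\ \ \theta\le2a+2s+1/2,\qquad\qquad\text{II:}\ \ \theta>2a+2s+1/2 .
\]

\emph{The priors.} Let $\lambda_n\to\infty$ with $\lambda_n\le\log n$. To each $s$ assign the level $l$ for which $K=2^l\in[\lambda_nN_n(\ell),2\lambda_nN_n(\ell))$. This gives $M=1$ level in (a) and $M\asymp\log n$ distinct levels in (c). We keep one value of $s$ for each level.

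Under the alternative, choose one of these levels uniformly. Let $\delta$ vanish outside it and have independent symmetric entries $\pm RK^{-a-s-1/2}$ on it. Then $|\delta|=RK^{-a-s}$, and \eqref{eq:par} gives $\|\beta\|_s=R$ and $\|h\|_{-p}\ge\frac34RK^{-s-p}$. This exceeds $N_n(\ell)^{-s-p}/A_n$ if $\lambda_n$ grows slowly enough.

In Case I we use the stationary design. In Case II we take $\vartheta=\theta$. At the $M$ levels we then let the $O_l$ be independent, each formed by the first columns of a Haar distributed rotation. The other $O_l$ are fixed.

\emph{The set of designs.} Fix one of the $M$ levels and drop its index. Put $J=2^{j(l)}$ and $\mu^2=nr^2$. Let $\Omega$, $\Xi$ and $\mathbf V$ be the data matrices with rows $\omega^{(j(l))}$, $\xi^{(l)}$ and $v^{(l)}$, so that $\Xi=r\Omega O+(1-r^2)^{1/2}\mathbf V$. Since $\theta<2(a+b)$, there is $\epsilon>0$ with $n^\epsilon\le K\le J\le n^{1-\epsilon}$ at all $M$ levels.

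A standard Gaussian matrix with at most $k$ rows and columns has norm at most $3\sqrt k$, except with probability at most $\mathrm e^{-k/2}$. Apply this to $\Omega$ and, conditionally on $\Omega$, to the projections of $\mathbf V$ and $\Omega'$ onto its column space, where $\Omega'$ belongs to another level. With probability tending to one we get, simultaneously for all $M$ levels,
\begin{equation}\label{eq:good}
\|\Omega\|^2\le9n,\qquad\|\Omega^\top\Xi\|\le9rn+9\sqrt{nJ},\qquad\|\Omega^\top\Omega'\|\le9n^{1-\epsilon/2}.
\end{equation}

\emph{The proxies.} We claim that on \eqref{eq:good}, given $\mathbb D$ and the level, $\mathbf u=r\Omega O\delta^{(l)}$ has a proxy $\Sigma=\Omega B\Omega^\top$ with
\begin{equation}\label{eq:proxy}
n\|B\|_{HS}=o(\sqrt\ell),\qquad n\|B\|=o(1),
\end{equation}
uniformly in the level.

In Case I, the inequality $\cosh x\le\mathrm e^{x^2/2}$ allows $B=r^2|\delta|^2I_K/K$. Then
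\[
n\|B\|_{HS}\le CnK^{-(2a+2b+2s+1/2)}\le C\sqrt\ell/\lambda_n ,
\]
and the operator norm is smaller by the factor $\sqrt K$.

In Case II we have $J\ge K^\theta/2$, and therefore
\begin{equation}\label{eq:chi}
\chi:=\frac{|\delta|^2\mu^4}{J\sqrt K}\le Cn^2K^{-(2a+4b+2s+\theta+1/2)}\le\frac{C\sqrt\ell}{\lambda_n}.
\end{equation}
Consequently,
\begin{equation}\label{eq:small}
\frac{\mu^4}{J^2}\le C\chi K^{2a+2s+1/2-\theta}\to0,\qquad
\frac{|\delta|^4\mu^4}J=\chi R^2K^{1/2-2a-2s}\to0 .
\end{equation}
The levels involve disjoint coordinates, so the posterior of $O$ given $\mathbb D$ has the form in Lemma \ref{le:haar}, with
\[
G_1=\frac{r\,\Omega^\top\Xi}{1-r^2},\qquad G_2=\frac{r^2\,\Omega^\top\Omega}{1-r^2}.
\]
By \eqref{eq:good} and \eqref{eq:small}, $\tau\le C(\mu^2+\mu\sqrt J)\le C\mu\sqrt J=o(J)$. The lemma applies and gives $\|\bar O\|^2\le C\mu^2/J$. Integrating first over $O$ and then over the signs of $\delta$, we may take
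\[
B=r^2|\delta|^2\big(\bar O\bar O^\top/K+8I_J/J\big).
\]
As $\bar O$ has rank at most $K$, we obtain $n\|B\|_{HS}\le C\chi+8|\delta|^2\mu^2/\sqrt J$. The same bound divided by $\sqrt K$ holds for $n\|B\|$. Now \eqref{eq:proxy} follows from \eqref{eq:chi} and \eqref{eq:small}.

\emph{Conclusion.} By \eqref{eq:good} and \eqref{eq:proxy}, $\|\Sigma\|=o(1)$ and $\tr\Sigma^2=o(\ell)$. For two different levels,
\[
\tr\Sigma\Sigma'\le\|B\|_{HS}\|B'\|_{HS}\|\Omega^\top\Omega'\|^2\le C\ell n^{-\epsilon}\to0 .
\]
Hence $1\le M^{-2}\sum_{i,j}\exp(\tr\Sigma_i\Sigma_j)\le M^{-1}\mathrm e^{o(\ell)}+(1-M^{-1})\mathrm e^{o(1)}$. The right side tends to one in both (a) and (c). Lemma \ref{le:mix} completes the proof. \hfill$\Box$

\subsection{Lower bounds in Theorem \ref{th:rough} and Proposition \ref{pr:allslopes}}

The lower bound in Theorem \ref{th:rough}(b) is that of Theorem \ref{th:smooth}(a) with $p=2a$.

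For Theorem \ref{th:rough}(a), use the stationary design, with $N$ and $\sigma$ as in Appendix \ref{app:rough}. Give $\delta_1,\dots,\delta_N$ independent symmetric signs and magnitudes determined by
\[
r_{l(k)}^2\delta_k^2=\frac{\sigma_k}{A_nn|\sigma|},
\]
and let the other entries vanish. By \eqref{eq:par} and $\sum_k\sigma_k\le\sqrt N|\sigma|$,
\[
\|\rho\|^2\asymp\frac{|\sigma|}{A_nn}\asymp\frac{\varepsilon_n^2}{A_n},\qquad
\|\beta\|_s^2\le\frac{CN^{2(a+b+s)+1/2}}{A_nn}\to0 .
\]
So for large $n$ these laws lie in $\mathcal S$ and satisfy $\|\rho\|\ge\varepsilon_n/A_n$. Let $\Omega$ be the data matrix of $\omega_1,\dots,\omega_N$. The shift has proxy $\Omega\operatorname{diag}(r_{l(k)}^2\delta_k^2)\Omega^\top$. On the event $\|\Omega\|^2\le9n$, its Hilbert--Schmidt norm is at most $9/A_n$. Lemma \ref{le:mix} with $M=1$ gives (L).

For Proposition \ref{pr:allslopes}, use the stationary design again. Choose $k$ with $k/n^{1/(2b)}\to\infty$ sufficiently slowly, and put $r=r_{l(k)}$. The response $Y=\zeta-\xi_k$ defines an exogenous model with $\E Y^2=2$. The response
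\[
Y=\zeta-\xi_k+r\omega_k=\zeta-(1-r^2)^{1/2}v_k
\]
defines a law in $\mathcal S$ with $\beta=0$ and $\|\rho\|\ge\frac34k^{-a}\ge n^{-a/(2b)}/A_n$. The Kullback--Leibler divergence between the two samples is $nr^2/2\to0$, so (L) follows from Pinsker's inequality. Finally, $a/(2b)<(2a+s)/(2a+2b+2s+1/2)$ is equivalent to $b>a+a/(4a+4s)$. \hfill$\Box$

\end{document}
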